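# Features on which Tree backup is always stable: near-tabular structure, continuous case and gradient correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fix linear features first and ask whether Tree backup is stable on them in every MDP. We assume that the features are bounded and span the constants, that each action has its own weights, and that the behavior departs from a deterministic target with probability $\varepsilon$. Let $\kappa=\gamma\varepsilon/(1-\gamma)$.

For $\kappa$ above an absolute constant and any $\lambda$, we prove that $d$ always stable features can be replaced, at relative accuracy $\delta$, by a table with $\tilde O(d\,\delta^{-O(1/\log\kappa)})$ cells. The order of the exponent is sharp for $\lambda=0$ and $\varepsilon\le 1/2$. Non-constant continuous features on a connected space are always stable exactly when $\varepsilon\le1-\gamma^2$, in which case all features are. If these necessary conditions fail, the mean iteration diverges in some MDP, and the solution of Gradient Tree backup can be arbitrarily wrong.

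## 1 Tree backup with fixed features

### 1.1 Definition

Tree backup $TB(\lambda)$ [2] evaluates a target policy $\pi$ from trajectories of a behavior policy $\mu$. Touati [1] proves its convergence in the tabular case. For a state-action feature matrix $\Psi$, he derives the mean iteration $\theta_{k+1}=\theta_k+\alpha_k(A\theta_k+b)$, where

$$A=\Psi^TD^\mu(I-\lambda\gamma P^{\mu\pi})^{-1}(\gamma P^\pi-I)\Psi,\qquad b=\Psi^TD^\mu(I-\lambda\gamma P^{\mu\pi})^{-1}r .$$

Here $D^\mu$ is the diagonal matrix of stationary state-action probabilities. The entries of $P^\pi$ are $p(x'|x,a)\pi(a'|x')$, and those of $P^{\mu\pi}$ carry an extra factor $\mu(a'|x')$.

This iteration can diverge for badly chosen features [1, 3]. In practice, however, the designer chooses the features. Our question is therefore:

*Which features keep the tabular guarantee of stability in every MDP, and can they do more than a table?*

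Fix $\gamma,\varepsilon\in(0,1)$, $\lambda\in[0,1]$ and a set $X$ of possible states.

- **Assumption 1**: The map $\phi:X\to\mathbb R^d$ is bounded and its values span $\mathbb R^d$. The space $V=\{\theta^T\phi:\theta\in\mathbb R^d\}$ contains the constant functions.
- **Assumption 2**: There are two actions, $0$ and $1$, each with its own weights: $Q(x,a)=\theta_a^T\phi(x)$.
- **Assumption 3**: The target always plays $1$. The behavior plays $0$ with probability $\varepsilon$ in every state.

A *test problem* is an MDP on a finite set $S\subseteq X$ that is irreducible under $\mu$ and for which $\phi(S)$ spans $\mathbb R^d$. We call $\phi$ **safe** if $\det(-A)\ge0$ in every test problem.

Safety is a minimal requirement. Suppose $\det(-A)<0$, and let $E$ be any symmetric positive definite matrix. The polynomial $\det(sI-EA)$ is negative at $0$, so $EA$ has a real eigenvalue $s>0$. Consider the iteration

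$$\theta_{k+1}=\theta_k+\alpha_kE(A\theta_k+b).$$

The component of $\theta_k+A^{-1}b$ along the left eigenvector is multiplied by $1+\alpha_ks$ at each step. If $\alpha_k\ge0$ and $\sum\alpha_k=\infty$, the iteration thus diverges from almost every start. This includes ordinary Tree backup ($E=I$) and its fitted version ($E=(\Psi^TD^\mu\Psi)^{-1}$, $\alpha_k=1$). Section 4 treats the gradient correction.

**Note:** The narrow choice of policies strengthens our negative results, since a stability guarantee for any wider class implies safety. For these policies Tree backup coincides with Retrace [4]. Some form of Assumption 2 is necessary: if $Q$ ignores the action, $TB(0)$ is on-policy TD for $\mu$ and is always stable.

### 1.2 Main result

The relevant parameter is

$$\kappa=\frac{\gamma\varepsilon}{1-\gamma},$$

roughly the number of exploratory actions per horizon. We measure how well the features distinguish two states by

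$$\rho(x,y)=\sup\{|f(x)-f(y)|:\ f\in V,\ 0\le f\le1\}.$$

A set of states is *$\delta$-separated* if its pairwise distances exceed $\delta$. Let $N(\delta)$ be the largest size of such a set. Assigning each state to its nearest point in a largest such set gives a table with $N(\delta)$ cells. This one table reproduces every $f\in V$ within $\delta(\sup f-\inf f)$.

**Theorem 1.** *Under Assumptions 1–3, let $\phi$ be safe for some $\lambda\in[0,1]$.*

*(i) If $\kappa\ge64$, then $N(36/\kappa)\le d$.*

*(ii) If $\kappa\ge\kappa_0=72\cdot12^8$ and $0<\delta\le1$, every $\delta$-separated set of $N\ge3$ states satisfies*

$$N\le 11\,d\,(\log N)^6\,\delta^{-\alpha},\qquad \alpha=\frac6{\log(\kappa/72)} .$$

*In particular, $N(\delta)=O(d\,\delta^{-\alpha}\log^6(2d/\delta))$.*

The constants are not optimized, but none depends on $d$, on $X$ or on the conditioning of the features. No regularity of $\phi$ is required. It follows that safe features suffer the tabular curse of dimensionality even when the functions to be approximated are linear.

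**Corollary.** *In Theorem 1, let $X=[0,1]^n$. Suppose that $V$ approximates each coordinate function uniformly within $\delta\le1/10$. Then*

$$d\ge\big(5\max\{\delta,36/\kappa\}\big)^{-n}\ \text{ if }\kappa\ge64,\qquad d\ge\frac{(5\delta)^{-n}\,\delta^{\alpha}}{11\,(n\log(1/\delta))^6}\ \text{ if }\kappa\ge\kappa_0 .$$

*Proof.* The approximants have ranges of length at most $2$. At two points of a grid of spacing $5\delta$, one of them differs by at least $3\delta$. So the grid is $\delta$-separated, and it has between $(5\delta)^{-n}$ and $\delta^{-n}$ points. Part (ii) gives the second bound. The first is trivial if $\max\{\delta,36/\kappa\}\ge1/5$. Otherwise, use this maximum in place of $\delta$ and apply (i). ∎

The classical counterexamples [5, 6, 3] choose the features together with the MDP, and [7] observes divergence for several particular approximators. On the positive side, state aggregation is stable [8, 9]. The other averagers of [8, 9] use a different fitting rule, and the stable representations of [10] are built from the transition matrix.

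Theorem 1 is an approximate converse to the result for aggregation. It resembles the theorem that contractive projections on $L^1$ fixing the constants are conditional expectations [11]. We assume no contraction, however, and the data may be nearly on-policy.

## 2 Safe features are nearly tabular

### 2.1 The key matrix

Consider a test problem. Let $P$ be the transition matrix of action $1$, $\nu$ the stationary state distribution under $\mu$, and $D=\operatorname{diag}(\nu)$. Let $\Phi$ have rows $\phi(x)^T$, $x\in S$. With $\sigma=\lambda(1-\varepsilon)$, define

$$K=D(I-\sigma\gamma P)^{-1}(I-\gamma P)=D\Big(I-\sum_{j\ge1}(1-\sigma)\sigma^{j-1}(\gamma P)^j\Big).\tag{1}$$

The operator $P^\pi$ only reads the values of action $1$, and $P^{\mu\pi}=(1-\varepsilon)P^\pi$. Listing action $1$ first, we get

$$-A=\begin{pmatrix}(1-\varepsilon)\Phi^TK\Phi&0\\ *&\varepsilon\,\Phi^TD\Phi\end{pmatrix}.\tag{2}$$

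So $\det(-A)$ has the sign of $\det(\Phi^TK\Phi)$. For aggregation features, $\Phi^TK\Phi$ has nonpositive off-diagonal entries and positive row sums. Tables are therefore safe.

Stationarity implies $(1-\varepsilon)\nu P\le\nu$. Conversely, take positive weights $\nu$ and a stochastic matrix $P$ such that

$$(1-\varepsilon)\,\nu P<\nu\quad\text{in every coordinate.}\tag{3}$$

Let action $0$ reset the state to the distribution proportional to $\nu-(1-\varepsilon)\nu P$. The behavior chain is then irreducible and aperiodic, and its stationary distribution is proportional to $\nu$. To construct a test problem, it thus suffices to give $(\nu,P)$ satisfying (3). We need not normalize $\nu$, since this changes no sign.

### 2.2 Linear dependencies

Safety severely restricts the coefficients of linear relations between feature vectors.

**Lemma 1.** *Let $\phi$ be safe. Let $S$ consist of $d+1$ states whose features span $\mathbb R^d$, and let $\sum_{x\in S}c_x\phi(x)=0$. Let $U,W\subseteq S$ be nonempty, with $c$ of one strict sign on $U$ and of the opposite strict sign on $W$. Put $u=\sum_U|c_x|$ and $w=\sum_W|c_x|$. If $\tau=u/w\le1$, then*

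$$\tau(1-\tau)\le4/\kappa .$$

*Proof.* The columns of $\Phi$ form a basis of $c^\perp$. Complete an orthonormal basis of $c^\perp$ by $c/\|c\|$. In this basis, the cofactor formula for the last diagonal entry of $K^{-1}$ gives

$$\det(\Phi^TK\Phi)=\det(\Phi^T\Phi)\,\det K\;\frac{c^TK^{-1}c}{\|c\|^2}.$$

Since $\det(I-tP)>0$ for $0\le t<1$, we have $\det K>0$. Safety therefore forces $c^TK^{-1}c\ge0$, where by (1)

$$K^{-1}=\big[\sigma I+(1-\sigma)(I-\gamma P)^{-1}\big]D^{-1}.$$

Changing the sign of $c$ if needed, suppose $c>0$ on $U$. Set $\nu(x)=|c_x|/u$ on $U$, $\nu(x)=|c_x|/w$ on $W$, and $\nu(x)=m$ elsewhere. Under $P$, a state of $W$ stays with probability $1-\varepsilon$ and moves to $y\in U$ with probability $\varepsilon\nu(y)$. All other states stay where they are. Then $\nu P\le(1+\varepsilon)\nu$, so (3) holds.

The vector $D^{-1}c$ equals $u$ on $U$ and $-w$ on $W$. Solving the Bellman equation gives

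$$(1-\gamma)(I-\gamma P)^{-1}D^{-1}c=\begin{cases}u&\text{on }U,\\ (\kappa u-w)/(1+\kappa)&\text{on }W,\\ c_x/m&\text{elsewhere.}\end{cases}$$

Let $m\to\infty$. Since $(1-\gamma)\sigma/(1-\sigma)\le(1-\gamma)/\varepsilon\le1/\kappa$,

$$
\begin{aligned}
0\le\lim_{m\to\infty}\frac{1-\gamma}{1-\sigma}\,c^TK^{-1}c
&=\frac{(1-\gamma)\sigma}{1-\sigma}(u^2+w^2)+u^2-uw+\frac{uw+w^2}{1+\kappa}\\
&\le u^2-uw+\frac{4w^2}{\kappa}.
\end{aligned}
$$

Dividing by $w^2$ proves the lemma. ∎

**Note:** Consider tile coding with two tilings, where two tiles of the first both meet the same two tiles of the second. This gives a relation $\phi(x_1)+\phi(x_2)=\phi(x_3)+\phi(x_4)$ in which any three vectors are independent. Extend three of them to a basis and take $\tau=1/2$. The code is unsafe once $\kappa>16$, for example at $\gamma=0.995$ and $\varepsilon=0.1$.

### 2.3 A table with $d$ cells

For a finite nonempty $Y\subseteq X$, choose $B\subseteq Y$ such that $\phi(B)$ is a basis of the span of $\phi(Y)$ with maximal volume. This is a barycentric spanner [12]. For $y\in Y$, write

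$$\phi(y)=\sum_{z\in B}L_z(y)\,\phi(z).$$

Cramer's rule gives $|L_z(y)|\le1$. Since $V$ contains the constants, $\sum_zL_z(y)=1$.

**Lemma 2.** *Let $\phi$ be safe, $\kappa\ge64$ and $\zeta=36/\kappa$. For each $y\in Y$ there is $z\in B$ with $\|L(y)-e_z\|_1\le\zeta$, where $e_z$ is the coordinate vector of $z$.*

*Proof.* We may assume $y\notin B$. Extend $B$ by states of $X$ until its features form a basis of $\mathbb R^d$, and add $y$. Apply Lemma 1 to the relation with coefficients $L_z(y)$ on $B$, $-1$ at $y$ and $0$ on the added states. With $\eta=8/\kappa\le1/8$, it shows that no sum of positive coefficients $L_z(y)$ lies in

$$(\eta,\,1-\eta)\ \cup\ \big(1/(1-\eta),\,1/\eta\big).$$

Let $p\ge1$ be the sum of all the positive coefficients. If each were at most $\eta$, a partial sum would lie in $(\eta,2\eta]$. Hence some $L_z(y)$ exceeds $\eta$, and it must then be at least $1-\eta$.

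The second interval has length greater than $1$, so partial sums cannot jump over it. Hence $p\le1/(1-\eta)$. The negative coefficients sum to $1-p$, and so

$$\|L(y)-e_z\|_1=2\,(p-L_z(y))\le2\Big(\frac\eta{1-\eta}+\eta\Big)\le\zeta .\qquad∎$$

Assigning each $y$ to such a $z$ divides $Y$ into at most $d$ *cells* $C_z$. Define

$$\rho_Y(x,y)=\|L(x)-L(y)\|_1 .$$

This distance is at most $2\zeta$ within a cell and at least $2-2\zeta$ between cells. For $f\in V$ with $0\le f\le1$,

$$f(x)-f(y)=\sum_z\big(L_z(x)-L_z(y)\big)\big(f(z)-\tfrac12\big),$$

so $\rho\le\rho_Y/2$. If $Y$ is $\zeta$-separated, each of its cells is therefore a single state. This proves Theorem 1(i).

### 2.4 Tables of arbitrary accuracy

Repeating Lemma 2 inside each cell would multiply the number of cells by $d$ at each scale. We will only double it, by applying the lemma to a random half of the cells at once. The coordinates of the other half are small there, so the new distance magnifies them. An entropy inequality measures the progress.

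For a finite set $C$ and a pseudometric $\varrho$ on it, put

$$G(C,\varrho)=\sum_{x\in C}\log\sum_{y\in C}e^{-\varrho(x,y)} .$$

This quantity does not increase when $\varrho$ increases. Nor does it increase when $C$ is partitioned and $G$ is summed over the parts.

**Lemma 3.** *Let each of $\varrho_0,\varrho_1,\varrho_2$ have the form $\|v(x)-v(y)\|_1$ for some vector-valued map $v$ on $C$. Then*

$$G(C,\varrho_0+\varrho_1)+G(C,\varrho_0+\varrho_2)\le G\big(C,\tfrac14\varrho_0\big)+G\big(C,\tfrac14(\varrho_0+\varrho_1+\varrho_2)\big).$$

*Proof.* The number $|s-t|$ is the squared $L^2$ norm of the indicator of the interval between $s$ and $t$. Hence each such $\varrho$ can be written as $\frac12\|h(x)-h(y)\|_2^2$, for a map $h$ from $C$ to a Euclidean space. Let $\xi$ be uniform on $C$, and let $O$ be $h(\xi)$ plus standard Gaussian noise. The conditional entropy satisfies

$$G(C,\varrho)\le|C|\,H(\xi\mid O)\le G(C,\varrho/4).\tag{4}$$

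These are the bounds of Haussler and Opper [13] (see also [14]), and we recall their proof. Let $p_x$ be the density of $O$ given $\xi=x$, so that $H(\xi\mid O)=\mathbb E\log\sum_y(p_y/p_\xi)(O)$. The left inequality follows from the convexity of log-sum-exp and $\mathrm{KL}(p_x\|p_y)=\varrho(x,y)$. For the right inequality, write

$$\sum_y\frac{p_y}{p_\xi}=\Big(\sum_y\sqrt{p_y/p_\xi}\Big)\cdot\frac{\sum_yp_y}{\sqrt{p_\xi}\sum_y\sqrt{p_y}} .$$

Given $\xi=x$, the first factor has mean $\sum_ye^{-\varrho(x,y)/4}$. The second has unconditional mean $1$. Jensen's inequality applied to each factor gives (4).

Now take such observations $O_0,O_1,O_2$ for $\varrho_0,\varrho_1,\varrho_2$, with independent noises. Joining observations adds their pseudometrics. Independence given $\xi$ yields

$$I(\xi;O_1,O_2\mid O_0)\le I(\xi;O_1\mid O_0)+I(\xi;O_2\mid O_0),$$

that is,

$$H(\xi\mid O_0,O_1)+H(\xi\mid O_0,O_2)\le H(\xi\mid O_0)+H(\xi\mid O_0,O_1,O_2).$$

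Applying (4) to the four terms finishes the proof. ∎

*Proof of Theorem 1(ii).* Let $Y_0$ be a $\delta$-separated set of $N$ states. It is the only *group* at level $0$. Each group $Y$ has its own basis, cells and distance $\rho_Y$ from Section 2.3.

To pass to the next level, color each cell of each group by an independent fair coin. Within a group, the cells of one color form a new group, and empty groups are discarded. At level $t$ there are at most $2^t$ groups, hence at most $d\,2^t$ cells. For $s>0$, define

$$g_t(s)=\mathbb E\sum_{Y\text{ at level }t}\ \sum_{C\text{ cell of }Y}G(C,s\rho_Y).$$

*Step 1: magnification.* Let $Y'$ be a child of $Y$. Let $B$ and $L$ be the basis and coordinates of $Y$, and let $T\subseteq B$ index the cells outside $Y'$. Write $\rho_Y^T$ for the part of the sum $\rho_Y$ that comes from the coordinates in $T$.

For $y\in Y'$, Lemma 2 shows that the vector

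$$v(y)=\big(L(y),\ \zeta^{-1}(L_z(y))_{z\in T}\big)$$

has $\ell_1$ norm at most $2+\zeta\le3$. This vector is linear in $\phi(y)$. Expanding $\phi(x)-\phi(y)$ in the basis of $Y'$ therefore gives

$$\rho_Y+\zeta^{-1}\rho_Y^T\le3\rho_{Y'}\quad\text{on }Y'.\tag{5}$$

In particular, two states in one cell of $Y'$ have $\rho_Y\le6\zeta<2-2\zeta$. So the new cells refine the old ones.

*Step 2: recursion.* Condition on level $t$ and fix a cell $C_z$ of a group $Y$. By (5), the new cells inside $C_z$ contribute at most

$$G\big(C_z,\tfrac s3(\rho_Y+\zeta^{-1}\rho_Y^T)\big)$$

to the sum defining $g_{t+1}(s)$. Here $T$ is a uniform random subset of $B\setminus\{z\}$, so it has the same law as its complement $T^c$ in that set. The coordinates of $L(x)-L(y)$ sum to zero, so $\rho_Y^T+\rho_Y^{T^c}\ge\rho_Y/2$.

Apply Lemma 3 with $\varrho_0=\frac s3\rho_Y$, $\varrho_1=\frac s{3\zeta}\rho_Y^T$ and $\varrho_2=\frac s{3\zeta}\rho_Y^{T^c}$, then sum over the cells. With $\Lambda=1/(2\zeta)=\kappa/72$, we obtain

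$$g_{t+1}(s)\le\tfrac12\,g_t(s/12)+\tfrac12\,g_t(\Lambda s/12).$$

By induction, $g_t(1)\le\mathbb E\,g_0(\Lambda^J12^{-t})$, where $J$ is binomial with parameters $t$ and $1/2$.

*Step 3: counting.* We always have $g_0(s)\le N\log N$. For $s\ge(\log N)/\delta$, separation gives

$$g_0(s)\le N\log(1+Ne^{-s\delta})\le N\log2 .$$

By Hoeffding's inequality, $J\ge t/4$ except with probability at most $e^{-t/8}$. On that event $\Lambda^J12^{-t}\ge\Lambda^{t/8}$, because $\Lambda\ge12^8$. Choosing

$$t=\Big\lceil8\log\log N+\frac{8\log((\log N)/\delta)}{\log\Lambda}\Big\rceil$$

thus gives $g_t(1)\le N(1+\log2)$.

On the other hand, each cell has diameter at most $2\zeta$, so $G(C,\rho_Y)\ge|C|(\log|C|-2\zeta)$. There are at most $d\,2^t$ cells, and convexity of $x\log x$ gives

$$g_t(1)\ge N\Big(\log\frac N{d\,2^t}-2\zeta\Big).$$

Hence $N\le2e^{1+2\zeta}d\,2^t$. Substitute the value of $t$, and use $4e^{1+2\zeta}\le11$ and $8(\log2)(1+1/\log\Lambda)\le6$. ∎

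### 2.5 Sharpness

The exponent $\alpha$ cannot be removed, because linear features on a thin Cantor set are safe.

**Proposition 1.** *Let $\lambda=0$, $\varepsilon\le1/2$, $\kappa\ge1$ and $q=1/(25\kappa)$. Let $X\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $q$, and let $\phi(x)=(1,x)$. In every test problem, all eigenvalues of $A$ have negative real part. Moreover,*

$$N(\delta)\ge\delta^{-\log2/\log(25\kappa)}\ \text{ for }0<\delta<1,\qquad N(\delta)>d\ \text{ for }\delta<\frac1{25\kappa}.$$

*Proof.* Fix $s\in X$. For $v\in[0,1]$, let $p_s(v)$ be the point of $X$ between $s$ and $v$ that is closest to $v$. Put

$$\psi_s(x)=\int_s^x(p_s(v)-s)\,dv\ \ge 0.$$

The function $p_s$ is nondecreasing and fixes each point of $X$. Thus

$$(x-s)(x'-x)\le\psi_s(x')-\psi_s(x)\qquad(x,x'\in X).$$

For $x\ne s$, let $q^k$ be the length of the smallest construction interval containing both points. Then $h=|x-s|\ge q^k/2$. On the middle gap of that interval, $|p_s-s|\le q^{k+1}\le2qh$. The rest of the segment from $s$ to $x$ has length at most $4qh$, and $|p_s-s|\le h$ there. Hence $\psi_s(x)\le6q(x-s)^2$.

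Now draw $x\sim\nu$ and $x'\sim P(x,\cdot)$. Since $\nu P\le(1+2\varepsilon)\nu$,

$$\mathbb E[(x-s)(x'-x)]\le2\varepsilon\,\mathbb E\psi_s(x)\le12q\varepsilon\,\mathbb E(x-s)^2.\tag{6}$$

Averaging over $s\sim\nu$ gives $\operatorname{Cov}(x,x')\le(1+24q\varepsilon)\operatorname{Var}x$. Therefore

$$\det(\Phi^TK\Phi)=(1-\gamma)\big(\operatorname{Var}x-\gamma\operatorname{Cov}(x,x')\big)\ge(1-\gamma)^2(1-24q\kappa)\operatorname{Var}x>0 .$$

The trace is $1-\gamma+\mathbb Ex^2-\gamma\mathbb Exx'$, which is positive by (6) with $s=0$. With (2), this proves stability.

Finally, $\rho(x,y)=|x-y|$. If $q^{k+1}\le\delta<q^k$, the $2^{k+1}$ endpoints of the construction intervals of length $q^k$ are $\delta$-separated. Both lower bounds follow. ∎

## 3 Tree backup with continuous features

### 3.1 Exact threshold

For continuous features, we can determine exactly when safety is lost. The answer does not depend on the features.

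**Theorem 2.** *Under Assumptions 1–3, suppose that $X$ is a topological space and that $\phi$ is continuous and non-constant on some connected subset. For every $\lambda\in[0,1]$, $\phi$ is safe if and only if $\varepsilon\le1-\gamma^2$. In that range, all eigenvalues of $A$ have negative real part, for every feature map and every test problem.*

Polynomials, Fourier bases, splines and radial bases with a bias thus tolerate no more exploration than the worst possible features.

*Proof.* Suppose $\varepsilon\le1-\gamma^2$. We use the standard argument of [6]. By Jensen's inequality and stationarity,

$$\|\gamma Pf\|_\nu^2\le\frac{\gamma^2}{1-\varepsilon}\|f\|_\nu^2\le\|f\|_\nu^2 .$$

The weights in (1) sum to one, so $f^TKf\ge0$. Equality forces $\gamma Pf=f$, hence $f=0$. Stability follows from (2).

Suppose now $\varepsilon>1-\gamma^2$, and choose $\beta$ with $1/\gamma<\beta<(1-\varepsilon)^{-1/2}$. Take $z_1,z_2$ in the connected subset with $\phi(z_1)\neq\phi(z_2)$. These two vectors are independent, because $V$ contains the constants. Extend them to a basis $\phi(z_1),\dots,\phi(z_d)$.

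Let $f_1,\dots,f_d\in V$ satisfy $f_i(z_j)=\mathbf 1\{i=j\}$. We use these functions as the features, which does not change the sign of the determinant. By connectedness, there are states $x_0,\dots,x_\ell$ with $f_1(x_k)=\beta^{k-\ell}$.

On these states we place a chain of growing values, modeled on the two-state example of [8]. Let $P$ move deterministically along

$$x_0\to x_1\to\dots\to x_\ell\to z_2$$

and fix $z_2,\dots,z_d$. Set $\nu(x_k)=\beta^{-2k}$, and $\nu(z_i)=m$ for $i\ge2$. Since $(1-\varepsilon)\beta^2<1$, condition (3) holds for large $m$. We have

$$\Phi^TK\Phi=m\,\frac{1-\gamma}{1-\sigma\gamma}\operatorname{diag}(0,1,\dots,1)+(\text{a matrix independent of }m).$$

The coefficient of $m^{d-1}$ in its determinant is a positive multiple of

$$f_1^TKf_1=\beta^{-2\ell}\sum_{k=0}^{\ell}\Big(1-\sum_{j=1}^{\ell-k}(1-\sigma)\sigma^{j-1}(\gamma\beta)^j\Big).$$

Since $\gamma\beta>1$, the inner sums increase with $\ell-k$ to a limit greater than $1$, possibly infinite. So $f_1^TKf_1<0$ for large $\ell$. For large $m$ the determinant is then negative. ∎

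### 3.2 Prescribed data distribution

The constructions so far choose the stationary distribution. For continuous features and long horizons, that freedom is unnecessary. Let $X$ be a connected metric space, and define $A$ with integrals in place of sums. Formulas (1) and (2) remain valid.

**Theorem 3.** *Under Assumptions 1–3, let $\phi$ be continuous and non-constant on $X$, and let $\nu$ be any Borel probability measure with full support. Fix $\lambda<1$ and $\kappa>2$. For all $\gamma$ sufficiently close to $1$, with $\varepsilon=\kappa(1-\gamma)/\gamma$, some MDP on $X$ has stationary distribution $\nu$ under $\mu$ and $\det(-A)<0$.*

The constant $2$ cannot be lowered. The first part of the proof of Theorem 2 excludes a negative determinant whenever $\kappa\le\gamma(1+\gamma)$.

*Proof.* For a finite measure $J$ on $X\times X$, define a bilinear form on $V$ by

$$F_J(g,h)=\int gh\,d\nu-\kappa\int g(x)\big(h(y)-h(x)\big)\,J(dx,dy).$$

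We build a flow $J$ with $\det F_J<0$ and then turn it into an MDP. Take $z_i$ and $f_1$ as in Section 3.1, and let $f=f_1-\int f_1d\nu$. The range of $f$ is a bounded interval containing $0$, and $\int f^2d\nu>0$.

*Step 1: an outward flow.* For a mesh $s>0$, choose a state $x_k$ with $f(x_k)=ks$ for each integer $k$ such that $ks\in f(X)$. Join each $y\in X$ to $x_0$ by the path $x_0,x_{\pm1},\dots,x_{k(y)},y$, where $k(y)$ is $f(y)/s$ rounded toward zero. Let $J_1$ be the counting measure on the edges of this path, averaged over $y\sim\nu$.

The sum of $f(x)(f(x')-f(x))$ over the edges $(x,x')$ of the path is a Riemann sum for $f(y)^2/2$. As $s\to0$,

$$F_{J_1}(f,f)\to(1-\kappa/2)\int f^2d\nu<0 .$$

Also $F_{J_1}(1,1)=1$ and $F_{J_1}(f,1)=0$. Fix $s$ so small that $F_{J_1}$ has negative determinant on $\operatorname{span}\{1,f\}$.

*Step 2: the other directions.* Let $J_2$ put unit mass on every pair $(z_i,z_j)$ with $i,j\ge2$. Adding $mJ_2$ to the flow adds the form

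$$\frac{m\kappa}2\sum_{i,j\ge2}\big(g(z_i)-g(z_j)\big)\big(h(z_i)-h(z_j)\big).$$

This form is symmetric and positive semidefinite, with kernel $\operatorname{span}\{1,f\}$. The leading coefficient of $\det F_{J_1+mJ_2}$, of order $m^{d-2}$, is therefore negative. Fix $m$ such that the determinant is negative.

*Step 3: smoothing.* Replace each of the finitely many points $x_k,z_i$ in this construction by an independent draw from $\nu$ conditioned on a small ball around it. Leave the endpoint $y$ unchanged. By continuity, the resulting flow $J$ still has $\det F_J<0$.

Its first marginal satisfies $J_{\rm out}\le m'\nu$ for some finite $m'$. Its second marginal satisfies $J_{\rm in}-J_{\rm out}\le\nu$, because $J_2$ is balanced and the intermediate points of each path cancel.

*Step 4: the MDP.* For $\varepsilon\le1/m'$, define a Markov kernel by

$$\nu(dx)P(x,dy)=\varepsilon J(dx,dy)+(\nu-\varepsilon J_{\rm out})(dx)\,\delta_x(dy).$$

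Then $\nu P\le(1+\varepsilon)\nu$, so the reset action of Section 2.1 makes $\nu$ stationary. The resets also make the stationary distribution unique.

We can write $P=I+\varepsilon\mathcal L$, where $\mathcal L$ is a fixed bounded operator on bounded functions. Thus $I-\gamma P=(1-\gamma)(I-\kappa\mathcal L)$, and $\int g\,(I-\kappa\mathcal L)h\,d\nu=F_J(g,h)$. As $\gamma\to1$, the operator $(I-\sigma\gamma P)^{-1}$ tends to $I/(1-\lambda)$ in norm. Hence $\Phi^TK\Phi/(1-\gamma)$ tends to the matrix of $F_J/(1-\lambda)$, whose determinant is negative. ∎

## 4 Gradient Tree backup

Gradient Tree backup [1, 3] is designed to reach $\theta^*=-A^{-1}b$, under the assumption that $A$ is nonsingular. Kolter [15] showed by example that an off-policy fixed point can be arbitrarily poor, and [16] studies the best attainable approximation factors. The same failure occurs for every unsafe feature map.

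**Proposition 2.** *Under Assumptions 1–3, suppose that $\phi$ is not safe. Then $A$ is singular in some test problem. Moreover, for all $\delta,R>0$ there is a test problem with $A$ nonsingular and*

$$\|Q^\pi\|_\infty\le\delta,\qquad\|\Psi\theta^*-Q^\pi\|_{D^\mu}\ge R .$$

*Proof.* Start from a test problem with $\det(-A)<0$. For $s\in(0,1]$, replace the transition matrix $P_a$ of each action by $(1-s)I+sP_a$. This preserves irreducibility and $\nu$. Let $K_s$ be the key matrix.

The rational function $\det(\Phi^TK_s\Phi)$ is continuous on $[0,1]$, positive at $0$ and negative at $1$. It has an isolated zero $s_0\in(0,1)$, which proves the first claim.

Choose $v\ne0$ with $v^T\Phi^TK_{s_0}\Phi=0$. The vector $K_{s_0}^T\Phi v$ is nonzero, since $K_{s_0}$ is invertible and $\Phi$ has full column rank. Let $h$ be a multiple of it with $\|h\|_\infty=\delta$.

For each $s$, choose the rewards so that $Q^\pi(\cdot,1)=h$ and $Q^\pi(\cdot,0)=0$. Since $r=(I-\gamma P^\pi)Q^\pi$, the first block of $A\theta^*+b=0$ reads

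$$\Phi^TK_s\Phi\,\theta_1^*=\Phi^TK_sh .$$

Suppose $\theta_1^*$ stayed bounded along a sequence $s\to s_0$ with $s\neq s_0$. Multiplying by $v^T$ and passing to the limit would give $v^T\Phi^TK_{s_0}h=0$, contrary to the choice of $h$. So $\|\theta_1^*\|\to\infty$, while $D^\mu$ and $Q^\pi$ stay fixed. ∎

The conclusions of Theorem 1 and its corollary therefore follow from any one of three guarantees over all test problems:

- the mean iteration of Tree backup is stable;
- the matrix $A$ is nonsingular, as assumed in [1];
- whenever $A$ is nonsingular, the error of $\theta^*$ is within a fixed factor of the best uniform approximation error.

## 5 Future work

Theorem 1 is uniform in the features but lets the data distribution vary. Theorem 3 fixes the distribution, but the horizon it needs depends on that distribution and on the features. We do not know how many stable features are needed for a given accuracy when both the distribution and the horizon are fixed. We also leave open whether the logarithmic factor in Theorem 1 can be removed, and how far $\kappa_0$ can be lowered.

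Our results do not cover features adapted to the MDP [10], or updates reweighted by emphatic or occupancy weights [17, 18]. They suggest that a general guarantee beyond tables requires such a change to the features or to the fixed point.

[1] A. Touati (2017) *Analysis of Tree backup algorithm: Tabular case, Linear Function approximation and gradient correction.* Report.

[2] D. Precup, R. S. Sutton and S. Singh (2000) Eligibility traces for off-policy policy evaluation. *ICML.*

[3] A. Touati, P.-L. Bacon, D. Precup and P. Vincent (2018) Convergent Tree Backup and Retrace with function approximation. *ICML.*

[4] R. Munos, T. Stepleton, A. Harutyunyan and M. G. Bellemare (2016) Safe and efficient off-policy reinforcement learning. *NIPS.*

[5] L. Baird (1995) Residual algorithms: reinforcement learning with function approximation. *ICML.*

[6] J. N. Tsitsiklis and B. Van Roy (1997) An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.

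[7] J. A. Boyan and A. W. Moore (1995) Generalization in reinforcement learning: safely approximating the value function. *NIPS 7.*

[8] J. N. Tsitsiklis and B. Van Roy (1996) Feature-based methods for large scale dynamic programming. *Machine Learning* 22.

[9] G. J. Gordon (1995) Stable function approximation in dynamic programming. *ICML.*

[10] D. Ghosh and M. G. Bellemare (2020) Representations for stable off-policy reinforcement learning. *ICML.*

[11] R. G. Douglas (1965) Contractive projections on an $L_1$ space. *Pacific Journal of Mathematics* 15.

[12] B. Awerbuch and R. Kleinberg (2004) Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC.*

[13] D. Haussler and M. Opper (1997) Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25.

[14] A. Kolchinsky and B. D. Tracey (2017) Estimating mixture entropy with pairwise distances. *Entropy* 19.

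[15] J. Z. Kolter (2011) The fixed points of off-policy TD. *NIPS.*

[16] P. Amortila, N. Jiang and C. Szepesvári (2023) The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

[17] R. S. Sutton, A. R. Mahmood and M. White (2016) An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research* 17.

[18] L. van der Laan and N. Kallus (2026) Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
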